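# Regression under a reference measure: a sharp variance threshold for stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression algorithms for stochastic control can be run on paths of one reference measure, with the control entering through a one-step likelihood ratio $\varphi$. We ask how large $\varphi$ may be before errors grow exponentially in the number $T$ of time steps. For a Gaussian reference walk and drifts of diffusive size, the threshold is $\operatorname{Var}\varphi=1/2$. Below it, for translation invariant dynamics without early exercise, polynomial least squares converges at a rate independent of $T$ and of the dimension, with a sample size quadratic in $T$. Above it the algorithm can diverge, and there are problems for which no sampling distribution makes mean square accuracy sufficient. For state dependent $\varphi\le A_\varphi$ and early exercise, we show that errors merely add up in $L_q$ with $q$ of the optimal order $\log A_\varphi$. This yields a dual upper bound free of likelihood ratio products.

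## 1 Introduction

Belomestny, Kolodko and Schoenmakers (2009), henceforth BKS, solve a control problem by simulating a single uncontrolled chain and regressing responses weighted by $\varphi$. Their error analysis loses a fixed factor at each date. For least squares on $K$ basis functions the final bound contains $K^{T/2}$, and its constant contains $(\sup\varphi)^T$.

Some exponential loss looks unavoidable. If $\varphi$ has variance $\kappa^2$ at each step, the likelihood ratio of a path has second moment $(1+\kappa^2)^T$. When only the drift of a diffusion is controlled, $\kappa^2=O(1/T)$ and this is harmless. When the volatility or the shape of the increments is controlled, $\kappa^2$ does not decrease with the time step.

How large, then, may $\kappa^2$ be? We show that the critical value is $1/2$, whatever the dimension and the control set. Below it, least squares is stable even though the controlled and reference path measures may become mutually singular as $T\to\infty$.

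For backward stochastic differential equations, which cover drift control, regression bounds polynomial in $T$ are known, see Gobet and Turkedjiev (2016). For controlled volatility, Kharroubi, Langrené and Pham (2014) analyze a modified scheme with exact projections and leave empirical regression open. The weighted mesh of Belomestny, Schoenmakers and Zorina (2024) has polynomial cost in $T$, but on unbounded state spaces the degree grows with the dimension. Dominating training laws for non-Markovian problems are constructed by Leão et al. (2026).

In reinforcement learning, Munos (2007) bounds errors by Bellman residuals times an assumed concentrability coefficient. Wang, Foster and Kakade (2021) show that good approximation of the value function does not in general prevent exponential amplification. We know of no earlier threshold for the variance of $\varphi$, nor of a rate uniform in $T$ and the dimension for least squares Monte Carlo with controlled volatility.

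Several ideas below are borrowed.

- Absorbing the controlled part of an operator into an $L_2$ estimate for the reference operator goes back to Cordes (1956). Smears and Süli (2016) use it for Galerkin approximations of Bellman equations.
- Theorem 4.4 is a discrete relative of the occupation estimates of Krylov (1980), whose exponents depend on the dimension. For independent increments, Rényi divergences from the Gaussian law were studied by Bobkov, Chistyakov and Götze (2019). For martingales, Eldan, Mikulincer and Zhai (2020, Lemma 2) give a fixed-time entropy bound, which diverges logarithmically under a persistent change of volatility.
- Lemma 6.2 is a Gaussian sharpening of a lower bound of Duong, Laschos and Renger (2013), see also Erbar, Maas and Renger (2015). It is proved by the time reversal argument used in Gentil, Léonard and Ripani (2017). The coupling in Lemma 6.3 is a shifted chain rule in the sense of Altschuler and Chewi (2023).

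The setting is fixed in Section 2 and the algorithms are recalled in Section 3. Section 4 contains the convergence results and their converses, and Section 5 the dual bound. The longer proofs and the standard facts (F1)–(F5) are collected in the Appendix.

## 2 Basic setup

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Under the reference measure $\mathrm P^*$ we take $X_0=0$ and independent increments with law $\gamma$. A Black–Scholes reference model, as in the numerical example of BKS, has this form in suitable coordinates. We write $p_r=N(0,rI)$ and $Pu(x)=\int u(x+z)\gamma(dz)$. The norm $\|\cdot\|$ of a function attached to date $r$ is that of $L_2(p_r)$.

A control value $a\in A$ produces the kernel $P^a(x,dy)=\varphi(x,y,a)P^*(x,dy)$. The problem is

$$Y_0^*=\sup_{\mathbf a,\tau}\mathrm E^{\mathbf a}\Big[\sum_{r<\tau}f_r(X_r,a_r)+g_\tau(X_\tau)\Big],$$

over adapted controls and stopping times $\tau\le T$, with bounded $f_r$. We have $Y_0^*=h_0(0)$, where $h_T=g_T$ and

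$$h_r=\max[g_r,(\mathcal Lh)_r],\qquad(\mathcal Lh)_r=\sup_a\,[f_r(\cdot,a)+P^ah_{r+1}].\tag{2.1}$$

Suprema over $A$ are assumed to be measurable and to have measurable approximate maximizers, as is automatic for countable $A$. Throughout we suppose that

$$\Big|\int(y-x)P^a(x,dy)\Big|\le B/\sqrt T\quad\text{for all }x,a.\tag{2.2}$$

This is the scaling of a bounded drift when a fixed time interval is divided into $T$ steps. Martingale controls correspond to $B=0$. Finally, put

$$\kappa^2:=\sup_{x,a}\int(\varphi(x,y,a)-1)^2P^*(x,dy).$$

**Example 2.1.** For increments with law $N(0,\Sigma)$, $0\prec\Sigma\prec2I$, one has $1+\kappa^2=\det(I-(\Sigma-I)^2)^{-1/2}$. In one dimension, $\kappa^2<1/2$ means $|\Sigma-1|<\sqrt5/3$. Hence the reference volatility can be chosen so that $\kappa^2<1/2$ whenever the controlled volatilities satisfy $\sigma_{\max}/\sigma_{\min}<(3+\sqrt5)/2$.

## 3 Regression methods

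Starting from $\widehat h_T=g_T$, a regression method constructs an estimate $\widehat C_r(\cdot,a)$ of $P^a\widehat h_{r+1}$ and sets

$$\widehat h_r=\max\Big[g_r,\ \sup_a\,\{f_r(\cdot,a)+\widehat C_r(\cdot,a)\}\Big].\tag{3.1}$$

In the *global method*, one draws at each date $M$ new independent copies of $(X_r,X_{r+1})$ under $\mathrm P^*$. Then $\widehat C_r(\cdot,a)$ is the least squares fit of $\varphi(X_r,X_{r+1},a)\widehat h_{r+1}(X_{r+1})$ by a polynomial in $X_r$ of total degree at most $n$. There are $K=\binom{n+d}{n}$ basis functions, except at $r=0$, where the fit is a sample mean. The fit is set to zero if the empirical Gram matrix of an $L_2(p_r)$-orthonormal basis has an eigenvalue below $1/2$.

This is the truncated estimator of BKS, Section 4.2. We omit their second regression, which serves to save matrix multiplications.

Let $\Pi_r$ be the orthogonal projection of $L_2(p_r)$ onto these polynomials, so that $\Pi_0$ is the identity. The approximation errors and the sampling errors are

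$$D_r:=\|h_r-\Pi_rh_r\|,\qquad \xi_r:=\Big\|\sup_a\big|\widehat C_r(\cdot,a)-\Pi_rP^a\widehat h_{r+1}\big|\Big\|,\qquad \xi_T:=0.$$

We speak of *exact regressions* when all $\xi_r$ vanish.

## 4 Convergence analysis

### 4.1 Convergence of the global method

In this subsection $\varphi(x,y,a)=\varphi_a(y-x)$ and there is no early exercise. Thus $g_r\equiv-\infty$ for $r<T$, and $g:=g_T\in L_2(p_T)$. The letter $C$ denotes constants that depend **only on $\kappa$ and $B$**.

**Theorem 4.1.** *If $\kappa^2<1/2$, then for all $d,T,n$ and every control set,*

$$\max_r\|\widehat h_r-h_r\|\le C\Big(T\sum_{r=0}^T(D_r^2+\xi_r^2)\Big)^{1/2}.$$

*If $\kappa^2=1/2$ and $B=0$, the same holds with $CT$ in place of $C$.*

Only the true value functions have to be well approximated. No invariance of the regression space under the Bellman operator is required.

In the diffusive scaling the remaining factor $T$ disappears from the approximation error. Let

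$$g(x)=G(x/\sqrt T),\qquad f_r(x,a)=T^{-1}F_r(x/\sqrt T,a),\tag{4.1}$$

where $|F_r|\le1$, each $F_r(\cdot,a)$ is 1-Lipschitz, $\|G\|_{L_4(\gamma)}\le1$ and $\|\nabla G\|_{L_2(\gamma)}\le1$. With $G^{(m)}$ denoting the Hermite component of degree $m$, define

$$\Delta_n^2:=\sum_{m\ge1}m\min(1,m/n)\,\|G^{(m)}\|^2_{L_2(\gamma)}.$$

Then $\Delta_n\le1$ and $\Delta_n\to0$. If the Hilbert–Schmidt norm of the Hessian of $G$ also has $L_2(\gamma)$-norm at most one, then $\Delta_n^2\le2/n$.

**Theorem 4.2.** *Assume (4.1), $\kappa^2<1/2$ and $n\ge2$. With exact regressions,*

$$|\widehat h_0(0)-Y_0^*|\le C(\Delta_n+n^{-1/2}).$$

*Suppose further that $A$ is finite and $\|\varphi_a\|_{L_4(\gamma)}\le A_4$, and put $\varepsilon_M:=A_4^2|A|^2K^29^nT^2/M$. If $\varepsilon_M\le1/C$, the Monte Carlo algorithm satisfies*

$$\mathrm E|\widehat h_0(0)-Y_0^*|^2\le C(\Delta_n^2+n^{-1}+\varepsilon_M).$$

For smooth $G$, accuracy $\varepsilon$ is therefore reached with degree $n=O(\varepsilon^{-2})$, whatever $T$ and $d$ are. For fixed $\varepsilon$ the sample size is quadratic in $T$ and polynomial in $d$. The bound is not polynomial in $1/\varepsilon$.

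Both theorems fail above $1/2$, already for a single control in one dimension.

**Theorem 4.3.** *Let $d=1$, $f_r=0$, and let the only control be $\varphi_a(z)=1+c(z^2-1)/2$ with $1<c<2$. Thus $B=0$ and $\kappa^2=c^2/2$. With exact regressions the following hold.*

*(i) There is $\varrho>1$ such that for every large $T$ one can choose $n$ and $g$ with $\max_rD_r\le1$ and $|\widehat h_0(0)-Y_0^*|\ge\varrho^T$.*

*(ii) There is a bounded smooth $G$ as in (4.1) for which $\liminf_{T\to\infty}|\widehat h_0(0)-Y_0^*|$ grows exponentially in $n$.*

### 4.2 Convergence of general regression methods

We now allow state dependent $\varphi$, early exercise with bounded $g_r$, and any estimator in (3.1). For functions $e=(e_0,\dots,e_{T-1})$ put

$$|e|_q:=\Big(\frac1T\sum_{r<T}\int|e_r|^q\,dp_r\Big)^{1/q}.$$

**Theorem 4.4.** *Let $2\le q<\infty$ and $q'=q/(q-1)$, and suppose that*

$$\delta:=3-2\sup_{x,a}\int\varphi(x,y,a)^{q'}P^*(x,dy)>0.$$

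*Put $\Gamma:=(4/\delta)\exp(4B^2/\delta)$. For every adapted control, the densities $\rho_r$ of $X_r$ with respect to $p_r$ satisfy*

$$\frac1T\sum_{r=1}^T\int\rho_r^{q'}dp_r\le\Gamma.$$

*Consequently,*

$$\sup_{\mathbf a}\mathrm E^{\mathbf a}\sum_{r<T}|e_r(X_r)|\le\Gamma\,T\,|e|_q.\tag{4.2}$$

For $q=2$ the hypothesis is again $\kappa^2<1/2$. Under the assumption $\varphi\le A_\varphi$ of BKS, it holds with $q=2+5\log A_\varphi$ and $\delta\ge1/2$, because $A_\varphi^{q'-1}\le e^{1/5}$.

**Corollary 4.5.** *Let $e_r:=\sup_a|\widehat C_r(\cdot,a)-P^a\widehat h_{r+1}|$. Under the hypothesis of Theorem 4.4,*

$$|\widehat h_0(0)-Y_0^*|\le\Gamma T|e|_q.$$

Indeed, (2.1) and (3.1) give $|\widehat h_r-h_r|\le e_r+\sup_aP^a|\widehat h_{r+1}-h_{r+1}|$, and one iterates and applies (4.2). In contrast to $D_r$, the errors $e_r$ refer to the functions actually regressed.

The next result shows that changing the reference measure does not improve the range of $q$.

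**Theorem 4.6.** *Let $q\ge2$. Let $\phi$ be an even, square integrable density with respect to $N(0,1)$, defining a law of variance $\sigma^2>q$. Take the unit sphere as $A$ and $\varphi(x,y,a)=\phi(a\cdot(y-x))$. There is $c_0=c_0(\phi,q)>0$ such that for all $d,r\ge1$ and **every** probability measure $\nu$ on $\mathbb R^d$, some constant control $a$ and Borel set $E$ satisfy*

$$\mathrm P^a(X_r\in E)>c_0\,e^{c_0\min(d,r)}\,\nu(E)^{1/q}.$$

The density of Theorem 4.3 has $\sigma^2=1+c>2$. So the threshold $1/2$ for $q=2$ in (4.2) remains sharp if the $p_r$ may be replaced by arbitrary laws. The density $A_\varphi\mathbf 1_{\{|z|>z_0\}}$ has $\sigma^2\ge z_0^2\sim2\log A_\varphi$, so the order $\log A_\varphi$ is optimal as well.

## 5 Dual upper bounds

The dual representation of Rogers (2007), as extended in BKS, Theorem 5.1, weights the Bellman residual at date $r$ by $\sup_{\mathbf a}\prod_{l<r}\varphi(X_l,X_{l+1},a_l)$. For translation invariant dynamics this weight has mean $(\int\sup_a\varphi_a\,d\gamma)^r$. Passing to an $L_q$ norm replaces it by a constant.

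**Theorem 5.1.** *Under the hypothesis of Theorem 4.4,*

$$Y_0^*=\min_u\Big\{u_0(0)+\Gamma T\,\big|(\mathcal Lu-u)^+\big|_q\Big\},$$

*where $u=(u_0,\dots,u_T)$ ranges over bounded measurable functions with $u_r\ge g_r$.*

*Proof.* By optional stopping, the expected reward of any $(\mathbf a,\tau)$ is at most

$$u_0(0)+\mathrm E^{\mathbf a}\sum_{r<\tau}\big(f_r(X_r,a_r)+P^{a_r}u_{r+1}(X_r)-u_r(X_r)\big).$$

Bound each summand by $((\mathcal Lu)_r-u_r)^+(X_r)$ and use (4.2). Equality holds for $u=h$. ∎

## 6 Appendix

### 6.1 An energy inequality

Fix $\alpha\ge0$. For $v\in L_2(\gamma)$ and $u\in L_2(p_{r+1})$ define

$$Sv:=\sqrt\alpha\,v^{(1)}+\sqrt{1+\alpha}\sum_{m\ge2}v^{(m)},\qquad Ru(x,\cdot):=S[u(x+\cdot)].$$

The norm of $Ru$ is taken in $L_2(p_r\otimes\gamma)$. Let $J_m$ be binomial with parameters $m$ and $1/(r+1)$. By (F1), $\Pi_rP=P\Pi_{r+1}$ and

$$\|Ru\|^2=\sum_m\beta_m\|u^{(m)}\|^2,\qquad\beta_m:=\mathrm P(J_m\ge2)+\alpha\,\mathrm P(J_m\ge1).\tag{6.1}$$

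For $u\in L_2(p_r)$ and sequences $(s_r)_{r<T}$ introduce

$$\mathcal E_r(u):=\sum_{m\ge1}\frac{m}{2r+m}\|u^{(m)}\|^2,\qquad\eta_r:=(1+\alpha)^r\sqrt{2r+1},\qquad[s_r]^2:=\sqrt T\sum_{r<T}\eta_rs_r^2.$$

Note that $\mathcal E_0=0$. Since $\sum_{r<T}(2r+1)^{-1/2}\le\sqrt{2T}$,

$$\sum_{r<T}|s_r|\le2^{1/4}[s_r],\qquad[s_r]^2\le2e^{\alpha T}\,T\sum_{r<T}s_r^2.\tag{6.2}$$

**Lemma 6.1.** *Let $k<1/\sqrt2$. Suppose that scalar or vector valued $v_r\in L_2(p_r)$ satisfy*

$$v_r=\Pi_rPv_{r+1}+w_r,\qquad\|w_r\|\le k\|Rv_{r+1}\|+d_r,\qquad r<T,$$

*where $n=\infty$, that is $\Pi_r=I$, is allowed. Then, with an absolute constant $c_1$,*

$$\big[\|Rv_{r+1}\|\big]+\big[\|w_r\|\big]+\max_r\|v_r\|\le\|v_T\|+\frac{c_1e^{\alpha T/2}}{1-\sqrt2k}\Big([d_r]+\sqrt{T\mathcal E_T(v_T)}\Big).$$

*Proof.* Let $\theta=r/(r+1)$ and $u=v_{r+1}$. By (F1), $\|v_r^{(m)}\|\le\theta^{m/2}\|u^{(m)}\|+\|w_r^{(m)}\|$. For $r,m\ge1$ the Cauchy–Schwarz inequality gives

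$$\frac{2m}{2r+m}\|v_r^{(m)}\|^2\le\frac mr\theta^m\|u^{(m)}\|^2+2\|w_r^{(m)}\|^2.$$

Now $(m/r)\theta^m=\mathrm P(J_m=1)$. Adding (6.1), we obtain

$$2\mathcal E_r(v_r)+\|Ru\|^2\le2\|w_r\|^2+(1+\alpha)\sum_{m\ge1}(1-\theta^m)\|u^{(m)}\|^2.\tag{6.3}$$

For $r=0$ this follows from (6.1) alone.

Write $\theta=e^{-2t}$, with $t=\infty$ if $r=0$, so that $\tanh t=1/(2r+1)$. From $\tanh(mt)\le m\tanh t$ we get

$$1-\theta^m=\frac{2\tanh(mt)}{1+\tanh(mt)}\le\frac{2m}{2r+1+m}\le\sqrt{\frac{2r+3}{2r+1}}\;\frac{2m}{2r+2+m}.$$

So the last term of (6.3) is at most $2(\eta_{r+1}/\eta_r)\mathcal E_{r+1}(v_{r+1})$. Multiply by $\eta_r$ and sum. The energies telescope, leaving

$$\sum_{r<T}\eta_r\|Rv_{r+1}\|^2\le2\sum_{r<T}\eta_r\|w_r\|^2+2\eta_T\mathcal E_T(v_T).$$

The factor 2 before the sum on the right is the source of the threshold. Taking square roots,

$$\big[\|Rv_{r+1}\|\big]\le\sqrt2\,\big[\|w_r\|\big]+2e^{\alpha T/2}\sqrt{T\mathcal E_T(v_T)}.$$

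Insert $[\|w_r\|]\le k[\|Rv_{r+1}\|]+[d_r]$ and absorb the first term. Finally use $\|v_r\|\le\|v_T\|+\sum_s\|w_s\|$ and (6.2). ∎

### 6.2 Proof of Theorem 4.1

If $\kappa^2<1/2$, take $\alpha=4B^2/((1-2\kappa^2)T)$. If $\kappa^2=1/2$ and $B=0$, take $\alpha=1/T$.

By (2.2), the linear Hermite component of $\varphi_a$ has norm at most $B/\sqrt T$. Hence $\varphi_a-1=S\chi_a$ with

$$\|\chi_a\|_{L_2(\gamma)}^2\le k^2:=\frac{B^2}{\alpha T}+\frac{\kappa^2}{1+\alpha},$$

where the first term is omitted if $B=0$. In the first case $k^2\le(1+2\kappa^2)/4<1/2$. In the second, $1-\sqrt2k\ge1/(2T+2)$. The factor in Lemma 6.1 is thus at most $C$ or $CT$, respectively. We write the proof for the first case; the second differs only in this factor.

The function $H_r(x,v):=\sup_a[f_r(x,a)+\langle\chi_a,v\rangle]$ is $k$-Lipschitz in $v\in L_2(\gamma)$. Let $h'$ solve the Bellman recursion with any terminal function $g'\in L_2(p_T)$. Suppressing $x$, and letting $\Pi_r$ act on the variable $x$, we have

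$$h'_r=Ph'_{r+1}+V_r,\qquad V_r:=H_r(Rh'_{r+1}),$$

$$\widehat h_r=\Pi_rP\widehat h_{r+1}+H_r(\Pi_rR\widehat h_{r+1})+\zeta_r,\qquad\|\zeta_r\|\le\xi_r.$$

Put $v_r:=\widehat h_r-\Pi_rh_r'$ and $u_r:=h'_r-\Pi_rh'_r$. Then $v_r=\Pi_rPv_{r+1}+w_r$ with

$$w_r=H_r(\Pi_rR\widehat h_{r+1})-H_r(Rh'_{r+1})+(I-\Pi_r)V_r+\zeta_r.$$

Since $R\Pi_{r+1}h'_{r+1}$ is a polynomial of degree at most $n$ in $x$,

$$\Pi_rR\widehat h_{r+1}-Rh'_{r+1}=\Pi_rRv_{r+1}-Ru_{r+1}.$$

Lemma 6.1 therefore applies and gives

$$\max_r\|v_r\|\le\|v_T\|+C\Big(\big[\|Ru_{r+1}\|\big]+\big[\|(I-\Pi_r)V_r\|\big]+[\xi_r]+\sqrt{T\mathcal E_T(v_T)}\Big).\tag{6.4}$$

Now take $g'=g$. Then $\|u_r\|=D_r$, $v_T=u_T$ and $\mathcal E_T(v_T)\le D_T^2$. Moreover $\|Ru_{r+1}\|\le\sqrt{1+\alpha}\,D_{r+1}$ and $(I-\Pi_r)V_r=u_r-Pu_{r+1}$. The theorem follows from (6.2) and $\widehat h_r-h_r=v_r-u_r$. ∎

### 6.3 Proof of Theorem 4.2

*Smoothing the payoff.* Take $g'=\Pi_Tg$ in Section 6.2. Then $v_T=g-g'$ and

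$$\|v_T\|^2+T\mathcal E_T(v_T)\le\sum_{m>n}(1+m/2)\|G^{(m)}\|^2\le2\Delta_n^2.$$

With $\Pi_r=I$ and $\xi_r=0$, inequality (6.4) compares two exact solutions. It gives $\|h_r-h_r'\|\le C\Delta_n$. The solution with terminal function zero is bounded by one, and comparison with it gives $\|h'_r\|\le C$.

*Regularity.* As $g'$ is a polynomial, backward induction shows that $h_r'$ is locally Lipschitz with polynomially bounded gradient. Hence $x\mapsto Rh'_{r+1}(x,\cdot)$ is continuously differentiable into $L_2(\gamma)$, with derivative $R\nabla h'_{r+1}$. The function $H_r$ is $T^{-3/2}$-Lipschitz in $x$. So for $r\ge1$,

$$\nabla h_r'=P\nabla h'_{r+1}+\nabla V_r,\qquad\|\nabla V_r\|\le k\|R\nabla h'_{r+1}\|+T^{-3/2}.$$

Apply Lemma 6.1 with $\Pi_r=I$ to the sequence $\sqrt T\nabla h_r'$, extended to $r=0$ by setting $\nabla V_0:=0$ in this recursion. Its terminal value has norm at most one, and

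$$T\mathcal E_T(\sqrt T\nabla g')\le\sum_{m\le n}m^2\|G^{(m)}\|^2\le n\Delta_n^2.$$

Thus

$$\sqrt T\,\big[\|R\nabla h'_{r+1}\|\big]+\sqrt T\,\big[\|\nabla V_r\|\big]\le C(1+\sqrt n\,\Delta_n).\tag{6.5}$$

For $m\ge3$ we have $\beta_m\le3\beta_{m-1}$. Indeed, deleting one of $m$ trials at random preserves the event $\{J_m\ge j\}$, $j=1,2$, with probability at least $1-j/m\ge1/3$. By (F1) and (6.1), and since $n\ge2$,

$$\|Ru_{r+1}\|^2\le\frac{3T}n\|R\nabla h'_{r+1}\|^2,\qquad\|(I-\Pi_r)V_r\|^2\le\frac Tn\|\nabla V_r\|^2.$$

Put $\Xi:=T\sum_r\xi_r^2$. Combining these bounds with (6.4), (6.5) and $\Pi_0=I$ gives

$$|\widehat h_0(0)-Y_0^*|^2\le C(\Delta_n^2+n^{-1}+\Xi),\qquad\max_r\|\widehat h_r\|^2\le C(1+\Xi).\tag{6.6}$$

This proves the first assertion.

*Sampling error.* Condition on the samples used after date $r$. Write $u=\widehat h_{r+1}$, $b=\Pi_rP^au$ and $Y=\varphi_a(X_{r+1}-X_r)u(X_{r+1})$. Let $\psi$ be the vector of orthonormal basis functions evaluated at $X_r$. Then $\|b\|^2\le\frac32\|u\|^2$, and $\mathrm E|\psi|^4\le K^29^n$ by (F2).

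By Chebyshev's inequality for the Frobenius norm, the fit is set to zero with probability at most $4K^29^n/M$. Otherwise $\|\widehat C_r(\cdot,a)-b\|$ is at most twice the length of the sample mean of the centered vector $\psi\,(Y-b(X_r))$. By Cauchy–Schwarz, (F2) and the independence of $X_r$ and the increment,

$$\mathrm E|\psi|^2Y^2\le K3^nA_4^2\|u\|_{L_4}^2,\qquad\mathrm E|\psi|^2b(X_r)^2\le K9^n\|b\|^2.$$

Summing over $a$ and taking expectations,

$$\mathrm E\,\xi_r^2\le\frac{|A|}M\,\mathrm E\Big(8K3^nA_4^2\|\widehat h_{r+1}\|_{L_4}^2+18K^29^n\|\widehat h_{r+1}\|^2\Big).$$

We have $\|\widehat h_T\|_{L_4}\le1$. For $r<T$, (F2) gives

$$\|\widehat h_r\|_{L_4}^2\le2+2\cdot3^n\sum_a\|\widehat C_r(\cdot,a)\|^2\le2+2\cdot3^n|A|\big(2\xi_r^2+3\|\widehat h_{r+1}\|^2\big).$$

By backward induction, the last two displays show that $\mathrm E\,\Xi<\infty$. Together with (6.6) they give $\mathrm E\,\Xi\le C\varepsilon_M(1+\mathrm E\,\Xi)$. If $C\varepsilon_M\le1/2$, then $\mathrm E\,\Xi\le2C\varepsilon_M$, and (6.6) completes the proof. ∎

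### 6.4 Proof of Theorem 4.3

Let $\mathrm{He}_m$ be the monic Hermite polynomials and $s=T-1$. On polynomials $P^a=P(1+\frac c2\partial_x^2)$, which does not raise the degree. Only the first projection has an effect, so

$$\widehat h_0(0)=\mathrm E^a[(\Pi_sP^ag)(X_s)].$$

Comparing coefficients in $\mathrm E^ae^{tX_s-st^2/2}=(1+ct^2/2)^s$ shows that odd Hermite moments vanish and

$$\mathrm E^a\,\mathrm{He}_{2j}(X_s/\sqrt s)=(2j)!\binom sj\Big(\frac c{2s}\Big)^j.\tag{6.7}$$

(i) Take $g(x)=\mathrm{He}_{2j}(x/\sqrt T)/\sqrt{(2j)!}$ and $n=2j-1$. Then $(I-\Pi_r)h_r=P^{T-r}g$, so $D_r=(r/T)^j\le1$. By (6.7),

$$Y_0^*-\widehat h_0(0)=\mathrm E^a[Pg(X_s)]=\sqrt{(2j)!}\binom sj\Big(\frac c{2T}\Big)^j\ge\Big(4^{-j}\binom{2j}j\Big)^{1/2}\big(c(1-j/T)\big)^j.$$

Choose $j=\lfloor\epsilon T\rfloor$ with $c(1-\epsilon)>1$, and use $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$.

(ii) Let $G(x)=e^{-\lambda x^2/2}$, where $\vartheta:=\lambda/(1+\lambda)>1/c$. Then

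$$\int G\,\mathrm{He}_{2j}\,d\gamma=(1+\lambda)^{-1/2}\frac{(2j)!}{j!}\Big(-\frac\vartheta2\Big)^j.$$

As $T\to\infty$, $P^ag(\sqrt s\,\cdot)\to G$ boundedly. Hence (6.7) gives

$$\lim_{T\to\infty}\widehat h_0(0)=(1+\lambda)^{-1/2}\sum_{2j\le n}\binom{2j}j\Big(-\frac{c\vartheta}4\Big)^j.$$

The ratio of consecutive terms tends to $-c\vartheta<-1$. The sum therefore grows exponentially in modulus, while $0\le Y_0^*\le1$. A constant multiple of $G$ meets the normalization in (4.1). ∎

### 6.5 Proof of Theorem 4.4

We write KL for relative entropy and $W_2$ for the quadratic Wasserstein distance. Let $(U_s)$ be the stationary Ornstein–Uhlenbeck process with generator $\Delta-x\cdot\nabla$ and semigroup $Q_s$. Let $\mathsf R_t$ be the law of $(U_0,U_t)$.

**Lemma 6.2.** *If $\pi$ has marginals $\gamma$ and $\mu$, then*

$$2\,\mathrm{KL}(\pi|\mathsf R_t)\ge\mathrm{KL}(\mu|\gamma)+\tfrac12\coth(t)\,W_2^2(\mu,\gamma).$$

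*Proof.* First let $F=d\pi/d\mathsf R_t$ be a positive constant plus a nonnegative $C_c^\infty$ function, with no condition on the marginals. Put $F_s=(Q_s\otimes Q_{t-s})F$. Let $\rho_s,a_s,b_s$ be the restrictions of $F_s,\nabla_1F_s,\nabla_2F_s$ to the diagonal.

Then $\rho_s(U_s)=\mathrm E[F(U_0,U_t)|U_s]$, so the measures $\nu_s=\rho_s\gamma$ join the two marginals of $\pi$. Differentiation gives

$$\nabla\rho_s=a_s+b_s,\qquad\partial_s\rho_s=(\operatorname{div}-x\,\cdot)(a_s-b_s).$$

Thus $\nu_s$ moves with the bounded velocity $(b_s-a_s)/\rho_s$. By (F3), the function $y(s):=W_2(\nu_s,\gamma)$ satisfies

$$y'(s)^2+y(s)^2\le\int\frac{|a_s-b_s|^2+|a_s+b_s|^2}{\rho_s}d\gamma=2\int\frac{|a_s|^2+|b_s|^2}{\rho_s}d\gamma.$$

Consider the martingale $Z_s=(Q_{t-s}F(U_0,\cdot))(U_s)$ and the gradient $Z_s'=(\nabla Q_{t-s}F(U_0,\cdot))(U_s)$. Their conditional means given $U_s$ are $\rho_s(U_s)$ and $b_s(U_s)$. Itô's formula for $Z\log Z$ and Jensen's inequality give

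$$\mathrm{KL}(\pi|\mathsf R_t)-\mathrm{KL}(\nu_0|\gamma)=\int_0^t\mathrm E\frac{|Z_s'|^2}{Z_s}ds\ge\int_0^t\!\!\int\frac{|b_s|^2}{\rho_s}d\gamma\,ds.$$

Time reversal gives the same bound with $\nu_t$ and $a_s$. Minimizing $\int_0^t(y'^2+y^2)$ for given endpoints, we find

$$\frac{(y(0)^2+y(t)^2)\cosh t-2y(0)y(t)}{\sinh t}\le4\,\mathrm{KL}(\pi|\mathsf R_t)-2\,\mathrm{KL}(\nu_0|\gamma)-2\,\mathrm{KL}(\nu_t|\gamma).$$

Now let $F$ be any density of finite entropy. Truncation, mollification and normalization give densities $F_j$ of the above form with $F_j\to F$ and $F_j\log F_j\to F\log F$ in $L_1(\mathsf R_t)$. Their marginals converge in $W_2$, because $|x|^2F_j/4\le F_j\log F_j+e^{|x|^2/4}$ gives uniform integrability of second moments. By lower semicontinuity of entropy the inequality passes to the limit. Finally put $y(0)=0$. ∎

For $\alpha\ge0$ define decreasing weights by $\omega_1=1$ and $\omega_{r+1}=\omega_r(1-\frac1{2r})/(1+\alpha)$. For $\alpha=0$, induction gives $\sum_{r\le T}\omega_r=(2T-1)\omega_T$. Hence in general

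$$\sum_{r=1}^T\omega_r\le2Te^{\alpha T}\omega_T.\tag{6.8}$$

**Lemma 6.3.** *Consider any process with $X_0=0$. Let $L_r$ and $L_r'$ be the relative entropies of the laws of $X_r$ and $(X_{r-1},X_r)$ with respect to their laws under $\mathrm P^*$, and assume that they are finite. Put $m_r=\mathrm E[X_r-X_{r-1}|X_{r-1}]$. Then*

$$\sum_{r=1}^T\omega_rL_r\le\sum_{r=1}^T\omega_r\big(2(L'_r-L_{r-1})+\alpha^{-1}\mathrm E|m_r|^2\big).$$

*If all $m_r$ vanish, one may take $\alpha=0$ and omit the last term.*

*Proof.* Let $y_r=W_2(\operatorname{Law}X_r,p_r)$. For $r\ge2$, couple $Y\sim p_{r-1}$ optimally with $X_{r-1}$, conditionally independently of $X_r$ given $X_{r-1}$. Let $\pi$ be the law of $(Y/\sqrt{r-1},X_r/\sqrt r)$. Choose $t$ with $e^{-2t}=(r-1)/r$, so that $\coth t=2r-1$. By the chain rule and convexity of entropy,

$$\mathrm{KL}(\pi|\mathsf R_t)\le\mathrm E\,\mathrm{KL}\big(\operatorname{Law}(X_r|X_{r-1})\,\big|\,N(Y,I)\big)=L_r'-L_{r-1}+\tfrac12y_{r-1}^2+\mathrm E\,m_r\cdot(X_{r-1}-Y).$$

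Lemma 6.2 and Young's inequality now give

$$L_r+\Big(1-\frac1{2r}\Big)y_r^2\le(1+\alpha)y_{r-1}^2+2(L_r'-L_{r-1})+\alpha^{-1}\mathrm E|m_r|^2.$$

For $r=1$ this follows from (F3). Multiply by $\omega_r$ and sum. The terms in $y_r$ telescope. ∎

We now prove the theorem. Fix a control and take $\alpha=4B^2/(\delta T)$. The pair $(X_{r-1},X_r)$ has density

$$\bar\rho_r(x,y)=\rho_{r-1}(x)\,\mathrm E^{\mathbf a}[\varphi(x,y,a_{r-1})\,|\,X_{r-1}=x]$$

with respect to its reference law. All integrals below are taken against reference laws. With $N_r:=\int\rho_r^{q'}$, Jensen's inequality gives

$$N_r\le\int\bar\rho_r^{\,q'}\le\tfrac12(3-\delta)N_{r-1}<\infty.\tag{6.9}$$

For $\lambda>0$ apply Lemma 6.3 to the mixture $(\mathrm P^{\mathbf a}+\lambda\mathrm P^*)/(1+\lambda)$. Its drift is at most $BT^{-1/2}\rho_{r-1}/(\rho_{r-1}+\lambda)$. In terms of

$$\Phi_\lambda(u):=(u+\lambda)\log\frac{u+\lambda}{1+\lambda}-(u-1)\ge0,$$

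the conclusion, multiplied by $1+\lambda$, reads

$$\sum_r\omega_r\int\Phi_\lambda(\rho_r)\le\sum_r\omega_r\Big(2\!\int\Phi_\lambda(\bar\rho_r)-2\!\int\Phi_\lambda(\rho_{r-1})+\frac\delta4\int\rho_{r-1}^2\Phi_\lambda''(\rho_{r-1})\Big).\tag{6.10}$$

Here $\Phi_\lambda(1)=\Phi_\lambda'(1)=0$ and $\Phi_\lambda''(u)=1/(u+\lambda)$. For $1<q'<2$, the integral $\int_0^\infty\lambda^{q'-2}(u+\lambda)^{-1}d\lambda$ is a positive constant times $u^{q'-2}$. Integrating (6.10) against $\lambda^{q'-2}d\lambda$ therefore gives the same inequality for $\Phi(u)=u^{q'}-1-q'(u-1)$. The case $q'=2$ follows by dominated convergence in the exponent.

Using (6.9) and $q'(q'-1)\le2$, we obtain

$$\sum_r\omega_r(N_r-1)\le(1-\delta/2)\sum_r\omega_rN_{r-1}\le(1-\delta/2)\sum_r\omega_rN_r.$$

The last step holds because $N_0=1\le N_r$ and the weights decrease. Hence $\sum\omega_rN_r\le(2/\delta)\sum\omega_r$, and (6.8) gives $\sum_{r=1}^TN_r\le\Gamma T$. Since $N_0\le N_T$ and $\Gamma\ge1$, Hölder's inequality yields (4.2). ∎

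### 6.6 Proof of Theorem 4.6

Fix $\epsilon_1>0$ with $(1+\epsilon_1)^2q<\sigma^2$. Under the constant control $a$, the variable $a\cdot X_r$ is a sum of $r$ independent centered variables with variance $\sigma^2$ and finite exponential moments. By (F4) there are $u_0$ and $\epsilon\in(0,\sqrt{\epsilon_1})$ such that

$$\mathrm P^a(a\cdot X_r\ge u\sqrt r)\ge e^{-(1+\epsilon_1)u^2/(2\sigma^2)},\qquad u_0\le u\le\epsilon\sqrt r.$$

Take $u=\epsilon\sqrt{\min(d,r)}$. If $u<u_0$, the set $E=\mathbb R^d$ works for small $c_0$. Otherwise put

$$E_a:=\{x:\ a\cdot x\ge u\sqrt r,\ |x-(a\cdot x)a|^2\le dr\}.$$

The component of $X_r$ orthogonal to $a$ is Gaussian and independent of $a\cdot X_r$. It meets the second condition with probability at least $1/2$. Therefore

$$\mathrm P^a(X_r\in E_a)\ge\tfrac12e^{-(1+\epsilon_1)u^2/(2\sigma^2)}.$$

If $x\in E_a$, then $a\cdot x/|x|\ge u/\sqrt{u^2+d}$. By (F5) and Fubini's theorem, the average of $\nu(E_a)$ over the sphere is at most $e^{-u^2/(2+2\epsilon_1)}$. Choose $a$ for which $\nu(E_a)$ obeys this bound. The claim follows because $(1+\epsilon_1)/\sigma^2<1/(q(1+\epsilon_1))$. ∎

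### 6.7 Some standard results

**(F1) Hermite expansions** (Janson, 1997). Let $u\in L_2(p_{r+1})$ have Hermite degree $m$. Then $u(x+z)$ is the orthogonal sum in $L_2(p_r\otimes\gamma)$ of parts of degree $m-j$ in $x$ and $j$ in $z$. Their squared norms are $\mathrm P(J_m=j)\|u\|^2$, where $J_m$ is binomial with parameters $m$ and $1/(r+1)$. The gradient $\nabla u$ has degree $m-1$, and $\|\nabla u\|^2=m\|u\|^2/(r+1)$.

**(F2) Hypercontractivity** (Janson, 1997). Under a Gaussian law, $\|v\|_{L_4}\le3^{n/2}\|v\|_{L_2}$ for polynomials $v$ of degree at most $n$.

**(F3) Transport inequalities.** The Talagrand and logarithmic Sobolev inequalities state that

$$W_2^2(\rho\gamma,\gamma)\le2\,\mathrm{KL}(\rho\gamma|\gamma)\le\int|\nabla\rho|^2\rho^{-1}\,d\gamma,$$

see Bakry, Gentil and Ledoux (2014). A weakly continuous solution $\nu_s$ of the continuity equation with finite second moments and bounded velocity $v_s$ is absolutely continuous in $W_2$, with speed at most $\|v_s\|_{L_2(\nu_s)}$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1).

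**(F4) Moderate deviations** (Petrov, 1975, Chapter VIII). Let $S_r$ be a sum of $r$ i.i.d. centered variables with variance $\sigma^2>0$ and a finite exponential moment of their modulus. Then $\log\mathrm P(S_r\ge u\sqrt r)\sim-u^2/(2\sigma^2)$ whenever $u\to\infty$ and $u/\sqrt r\to0$.

**(F5) Spherical caps** (Ball, 1997, Lemma 2.2). For a unit vector $e\in\mathbb R^d$ and $0\le s<1$, the cap $\{a:a\cdot e\ge s\}$ has normalized measure at most $e^{-ds^2/2}$.
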